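# Enforcing Safety Advice against Any Number of Ghosts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many ghosts it takes to defeat the safety advice that has been used to guide Monte Carlo tree search in Pac-Man. A maze is a planar graph, so three ordinary pursuers can always force a capture, and six suffice if they may not stop. Ghosts obey one more rule: they cannot reverse. We show that this rule removes every constant bound. For each $k$, we construct a maze in which the safety advice can be enforced against $k$ ghosts, for every horizon and every ghost model. The ghosts may cooperate and have full information, and Pac-Man is no faster than they are. He never stops or reverses either.

## 1 Introduction

Online planning in a large Markov decision process (MDP) can be guided by a formal specification. Busatto-Gaston, Chakraborty and Raskin [4] develop this idea for Monte Carlo tree search (MCTS), under the name of *symbolic advice*. The advice that prunes the search tree must be *strongly enforceable*: the controller has to be able to guarantee it against all stochastic outcomes. Their case study is Pac-Man, where the advice forbids contact with a ghost. They note that one ghost is easy to avoid in a layout without deadlocks, whereas several ghosts may trap Pac-Man. When safety cannot be enforced, their implementation stops pruning.

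This suggests a question about the limits of the advice. *Is there a number of ghosts that, suitably placed, makes safety unenforceable in every maze once the horizon is long enough?*

Classical pursuit theory points to a positive answer. Three cops catch a robber on any connected planar graph [1], and six suffice when every cop must move at every turn [8]. The ghosts of [4] differ from these last pursuers only in that they cannot return along the edge they have just used. They can still split up, go round a wall, and attack from the front.

**Contributions.** We show that the answer is negative.

**Theorem 1.** *For every $k\ge2$, there is a maze with $2^{O(k^6\log k)}$ cells in which Pac-Man evades $k$ ghosts: wherever they start, he has a starting cell and a strategy that avoid contact forever. Every cell has two or three neighbours, and the strategy never stops or reverses.*

Thus some mazes with $n$ cells require $\Omega((\log n/\log\log n)^{1/6})$ ghosts. In these mazes, MCTS under the safety advice never loses if its horizon is long enough (Lemma 5). By contrast, six ghosts that are allowed to reverse win almost surely in every maze by moving at random (Proposition 6).

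The construction exploits the fact that a ghost cannot wait at a junction. Pac-Man runs round a ring of nested bypasses, and each junction is preceded by a *gate* that delays him. A ghost timed to meet him at the junction is already behind him when he reaches the gate, so he leaves it there by taking a bypass. A ghost that arrives early must either run on or turn towards him. If it turns, the lengths of the side corridors force it to fall behind as well.

**Related works.** The game of Cops and Robbers is due to Nowakowski and Winkler [10] and to Quilliot [11]. The closest earlier work is the fully active game of Gromovikov, Kinnersley and Seamone [8]. They prove that forbidding stops at most doubles the number of cops. Theorem 1 shows that, when reversals are also forbidden, no function of the cop number is an upper bound. We are not aware of an earlier study of this variant.

Three pursuers can also fail on planar graphs when edges are directed [9] or when only one cop moves per turn [7]. Our proof orients the maze, but the ghosts may use every edge in both directions. Unbounded numbers of pursuers are known to be necessary against a faster robber [6], and for *zombies*, which must follow shortest paths to their target [3]. The idea of collecting all pursuers behind the evader appears in [3]. Our ghosts choose their own routes, so we have to leave them behind again and again. Choosing among $k+1$ disjoint escape routes is the familiar argument for graphs of large girth [1].

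Finally, an advice that can be enforced forever is a shield in the sense of [2]. Theorem 1 is therefore also an existence result for shields.

## 2 Preliminaries

### 2.1 Pac-Man on a layout

**Definition 2 (Layout, maze).** A *layout* is a finite connected simple graph of minimum degree at least 2. A *maze* is a layout that is an induced subgraph of the square grid. Its vertices are called *cells*.

Pac-Man follows a walk $p_0,p_1,\dots$ in the layout. Each ghost $g$ follows a walk $g_{-1},g_0,g_1,\dots$ with $g_t\ne g_{t-2}$. The pair $(g_{-1},g_0)$ gives its initial position and direction. In round $t\ge1$, Pac-Man chooses $p_t$, and then each ghost chooses $g_t$. Ghosts may share a vertex. There is a *contact* at time $t$ if $p_t\in\{g_{t-1},g_t\}$ for some ghost $g$.

**Definition 3 (Evasion).** Pac-Man *evades $k$ ghosts* on a layout if, for all initial positions and directions of $k$ ghosts, he has a vertex $p_0$ and a strategy under which no contact ever occurs.

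**Lemma 4.** *If the first contact occurs at time $t\ge1$, then a ghost reached $p_t$ at time $t-1$ or $t$ by an edge other than $p_{t-1}p_t$.*

*Proof.* Otherwise the ghost in contact was on $p_{t-1}$ at time $t-2$ or $t-1$, which is an earlier contact. ∎

### 2.2 Safety advice

A *ghost model* gives, in each state, a probability distribution over the legal moves of the ghosts. It turns the game into an MDP with a finite state set $S$, in which a contact leads to a losing state. Food pills and rewards do not affect contacts. If the game is reset after a win, Pac-Man simply restarts his strategy.

Let $\psi$ be the advice satisfied by the paths without contact. Following [4], $\psi$ *can be enforced* from a state with horizon $H$ if some strategy makes all paths of length $H$ from that state satisfy $\psi$. The advice *extracted* from $\psi$ allows exactly the actions that preserve this guarantee.

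**Lemma 5.** *Suppose that Pac-Man can avoid contact forever from a state $s_0$, against all legal ghost moves. Then, for every ghost model, $\psi$ can be enforced from $s_0$ with every horizon. If $H>|S|$, a controller with receding horizon $H$ that starts in $s_0$ and obeys the extracted advice never loses, and the extraction never fails.*

*Conversely, if every legal ghost move has positive probability and $\psi$ can be enforced from $s_0$ with every horizon, then Pac-Man can avoid contact forever from $s_0$.*

*Proof.* Let $W_H$ be the set of states from which $\psi$ can be enforced with horizon $H$. These sets decrease, and $W_{H+1}$ is determined by $W_H$. Hence they all equal one set $W$ for $H\ge|S|$. For $H>|S|$, the extracted advice exists at each state of $W$, and it allows the actions whose successors all lie in $W$. Both statements follow. ∎

For comparison, we record a consequence of [1] and [8].

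**Proposition 6.** *In any maze, place three ghosts on each colour of the chessboard colouring. If they perform independent simple random walks, with reversals allowed, then they catch Pac-Man with probability 1.*

*Proof.* Two ghosts of opposite colours can move to adjacent cells. They can then simulate one cop: they swap places when the cop stays, and one follows the other when the cop moves [8, Theorem 3.1]. Three cops catch the robber from any position in a connected planar graph [1]. So, from every reachable state, the ghosts can force contact within some fixed number $n$ of rounds. Random ghosts play these moves with probability at least $4^{-6n}$. ∎

## 3 A layout with exits and gates

In this section, we construct a planar layout $G$ of maximum degree 3. Fix $k\ge2$, and let
$$D=k(k+1)+1,\qquad w=2k+2,\qquad B=300(q+2)^D,\qquad \Delta=B^{k^2+3k+1},$$
$$\Lambda=B^2\Delta,\qquad L=2(q+2)^D\Lambda,\qquad T=L/\Lambda+1,\qquad \ell=20kL,$$
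where $q$ is the least positive integer for which $L\le2^q$. Since $\log L=O(k^4\log(q+2))$, this integer exists and is $O(k^4\log k)$. We will use the following inequalities throughout:
$$B\ge100T,\qquad B\ge100w,\qquad \Lambda\ge1000B\Delta. \tag{1}$$

Write each $d\in\{1,\dots,D\}$ as $d=(k+1)f+j+1$ with $0\le j\le k$. We call $f$ the *stage* of $d$, and set
$$\delta_d=B^{(k+2)(k-f)+j+1}.$$
These numbers are distinct powers of $B$ between $B$ and $\Delta$. For $d<d'$, they satisfy
$$B\delta_d\le\delta_{d'}\ \text{ if the stages are equal},\qquad B^2\delta_{d'}\le\delta_d\ \text{ otherwise.} \tag{2}$$

### 3.1 The skeleton

**Lemma 7.** *There is a plane directed graph $\Sigma$, with at most $2\ell L^D$ vertices, in which every vertex $v$ has a height $h(v)\in\mathbb Z/\ell\mathbb Z$ and a depth in $\{0,\dots,D\}$. Every arc raises the height by 1, and the following hold.*

- **(S1)** *Every vertex has one outgoing* straight *arc. A vertex of odd height and depth $d<D$ also has an* exit*, which is an arc to a vertex of depth $d+1$. There are no other arcs. The vertices of depth 0 form a directed cycle of length $\ell$, called the* ring.
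- **(S2)** *Every vertex has in-degree 1 or 2. Those of in-degree 2, called* merges*, have heights divisible by $\Lambda$. A straight arc never increases the depth, and preserves it unless it ends in a merge.*
- **(S3)** *A directed path that starts with an exit and ends in a merge has at least $\Lambda$ arcs.*
- **(S4)** *Every directed path with $L$ arcs meets the ring.*

The proof is in Appendix A. It joins the exits by balanced binary trees, which keeps $L/\Lambda$ far smaller than $\Lambda$. Since $\Lambda$ is even, a merge has no exit, so all degrees are 2 or 3.

### 3.2 Gates

Let $m$ be a merge. By (S2) and (S3), each of its two incoming arcs ends a unique directed path of $\Lambda-1$ arcs, and these arcs are all straight. We call the two paths the left and right *lanes* of $m$. The vertices of a lane other than $m$ share a depth, which is the depth of the lane. Distinct lanes share no arc.

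**Definition 8 (Gate).** Consider a lane of depth $d\ge1$. Its *size* is $\delta=\delta_d$ if it is a left lane, and $\delta=4\delta_d$ if it is a right lane. Let $Z=B\delta$, and name its last vertices
$$x_{-w-1}\to x_{-w}\to\dots\to x_0\to x_1\to\dots\to x_Z=m.$$
The arc $x_0x_1$ is the *ramp*, and has *toll* $\delta$. For $0<z<Z$, the exit at $x_z$, if there is one, has toll $2z$. The *gate* is the part of the lane from $x_{-w}$ to $x_{Z-1}$.

All other arcs have toll 0. Merges, heads of exits and ring vertices lie outside the gates. If both lanes of a merge have gates, their sizes differ by a factor of at least 4.

The layout $G$ is obtained by subdividing each arc of toll $c$ into $c+1$ edges. The new vertices get the height of the tail of the arc, and those on a ramp belong to its gate. The layout has $2^{O(Dq)}=2^{O(k^6\log k)}$ vertices.

The game on $G$ is undirected, but we keep the orientation in order to call a step *forward* or *backward*. A forward step that leaves the height unchanged *pays* one unit of toll. The following facts come from (S1)–(S3) and the ban on reversals.

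- **(F1)** A ghost can switch from forward to backward steps only at a merge. It then passes from one lane to the other.
- **(F2)** When a ghost switches from backward to forward steps, one of these two steps is on an exit.
- **(F3)** A directed path of $G$ that contains an edge of an exit and ends in a merge has at least $\Lambda$ edges.

We say that a ghost *approaches an exit $e$ from distance $n\ge1$* if its last step was backward and it stands at the end of a directed path of $n$ edges that begins with the first edge of $e$. The exit is *clear* if no ghost approaches it from a distance at most $\Lambda/2$.

**Lemma 9.** *If a ghost approaches $e$ from distance $n$ at time $t$, then it approached $e$ from distance $n+i$ at time $t-i$, whenever $0\le i\le t$ and $n+i<\Lambda$.*

*Proof.* It suffices to treat $i=1$. The previous vertex of the ghost extends the directed path by one edge. It is not a merge by (F3), so the ghost reached it by a backward step by (F1). ∎

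## 4 A safe strategy for Pac-Man

Pac-Man will only move forward. He starts on a ring vertex of odd height whose height differs, modulo $\ell$, by more than $\Lambda$ from that of every ghost. Such a vertex exists because $\ell/2>k(2\Lambda+1)$. Its exit is clear, and there is no contact at time 0.

A play is divided into *episodes*. The first begins at time 0, and a new one begins whenever Pac-Man returns to the ring. At the beginning of an episode, we represent the heights of all agents by integers, with each ghost within $\ell/2$ of Pac-Man. We then update these integers along their walks.

The *delay* of an agent at time $t$ is $t$ minus its height. The *lead* of a ghost is its height minus that of Pac-Man. Equivalently, it is his delay minus its own. The delay of a ghost never decreases, and each backward step increases it by at least 1. The delay of Pac-Man increases by exactly the tolls he pays. In particular, **a lead can increase only by the tolls that Pac-Man pays**.

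Pac-Man labels each ghost as *far*, *near* or *dropped*. All ghosts are labelled far at the beginning of an episode. With $f$ dropped ghosts and $j$ near ghosts, his *rank* is
$$\rho=(k+1)f+j+1\le D.$$
Whenever he stands on a vertex of $\Sigma$, he performs two phases. Elsewhere, he just steps forward.

**Labelling phase.** Outside the gates, he applies the following rules until neither applies, updating $\rho$ each time.

- **(R1)** If a ghost that is not dropped has lead at most $-\delta_\rho/4$, it becomes dropped. All other near ghosts become far.
- **(R2)** If a far ghost has lead at most $20B\delta_\rho$, it becomes near.

Inside a gate of depth $\rho$, with parameters $\delta$ and $Z$, he uses one rule instead.

- **(R3)** If he is on $x_z$ with $1\le z\le Z-\delta/2+1$, and a near ghost has just stepped from $x_Z$ to $x_{Z-1}$, then one such ghost becomes dropped. All other near ghosts become far.

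In other gates he applies no rule. Every application of a rule increases the rank, and (R1) and (R3) also increase its stage.

**Moving phase.** Pac-Man is *unsettled* if his depth is less than his rank. If he is unsettled and his vertex has a clear exit, he takes it. Otherwise he goes straight.

His depth never exceeds his rank, so applying a rule always leaves him unsettled. He is also unsettled on the ring, and he takes an exit at time 0.

**Example 10.** Suppose that Pac-Man is about to enter a gate of size $\delta$, and that the other lane of the merge is part of the ring. A ghost on that lane, timed to reach the merge with him, has lead $-\delta$, because it has no ramp to cross. Rule (R1) drops it. A ghost with lead 0 reaches the merge $\delta$ rounds early. A cop would wait there and win. The ghost must run on, or turn into his lane and trigger (R3).

**Theoretical analysis.** The rest of this section proves the following.

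**Theorem 11.** *This strategy evades $k$ ghosts on $G$.*

We first show that Pac-Man can leave a corridor quickly.

**Lemma 12.** *If Pac-Man is unsettled at time $t$, he takes an exit at some time in $[t,t+w-1]$, and pays no toll before taking it. This exit has toll 0 unless he became unsettled by (R3).*

*Proof.* He remains unsettled until he takes an exit, so we may assume that $t$ is the first time of such a period. Then $t=0$, or he has just reached a merge or the head of an exit, or he has just applied a rule.

Except in the case of (R3), he is outside the gates. The next $w$ straight arcs and the exits at their tails then have toll 0. In the case of (R3), he is past the ramp and more than $w$ arcs before the merge. In either case, going straight brings him to $k+1$ exits during $[t,t+w-1]$, by (S1) and $\rho\le D$.

Suppose that none of them is clear when he reaches it. Then one ghost obstructs two of them, first $e$ and later $e'$. By Lemma 9, this ghost was approaching both $e$ and $e'$ when Pac-Man stood at the tail of $e$. Two directed paths therefore lead from that vertex to the ghost. One begins with the straight arc, and the other begins with $e$ and has at most $\Lambda/2$ edges. They must join at a merge, which contradicts (F3). ∎

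It follows that Pac-Man crosses a ramp only when the depth of its gate equals his rank. In a gate of depth $d$, he pays at most $\delta+2Z\le9B\delta_d$, counting the exit toll. The merges of the successive gates in which he pays have increasing heights, by (S3), and these heights are multiples of $\Lambda$. By (S4), **he pays in at most $T$ gates per episode**.

An episode thus lasts at most $w+L+1+9TB\Delta<2L-w$ rounds. During the episode and for $w$ further rounds, its leads have absolute value at most $\ell/2+4L$. So the choice of integer heights causes no ambiguity: if a path of length at most $L$ joins Pac-Man to a ghost, the lead is the height difference along that path.

**Lemma 13.** *The following hold at every moment of an episode, where $\rho$ is the current rank.*

1. *A near ghost has lead at most $B\delta_\rho/4$.*
2. *A ghost that was dropped at least $8B\Delta$ rounds earlier has lead at most $-2$.*

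*Proof.* A near ghost received its label at a smaller rank of the same stage. By (2), its lead was then at most $20\delta_\rho$. Pac-Man has paid no exit toll since. Indeed, such a toll follows (R3), which leaves no near ghost, and no rule applies again before the head of the exit. He has crossed at most $T$ ramps, each with toll at most $4\delta_\rho$. The lead is therefore at most $(20+4T)\delta_\rho\le B\delta_\rho/4$.

Now consider a dropped ghost, and let $\rho'$ be the rank just before it was dropped. If (R1) was used, the delay of the ghost exceeded that of Pac-Man by at least $\delta_{\rho'}/4$.

Suppose that (R3) was used, with Pac-Man on $x_z$ and with delay $u$. By Lemma 12, he takes the exit at some $x_{z+i}$ with $i<w$. After paying its toll, he has delay $u+2z+2i$.

The ghost starts on $x_{Z-1}$ with delay $u-(Z-1-z)$. If it walks back to $x_y$ with $y\ge0$, its delay becomes at least
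$$u+Z-1+z-2y.$$
It cannot reverse, so it must either reach $x_0$, or take the exit at some $x_y$ and pay $2y$. Either way, after at most $2Z\le8B\Delta$ rounds its delay is at least $u+Z-1+z$. This exceeds $u+2z+2i$ by
$$Z-1-z-2i\ \ge\ \delta/2-2w\ \ge\ \delta_{\rho'}/4.$$

In both cases, all further tolls that Pac-Man pays in the episode belong to gates whose depth has a larger stage than $\rho'$. By (1) and (2), they total at most $9T\delta_{\rho'}/B\le\delta_{\rho'}/10$. The lead thus remains at most $-\delta_{\rho'}/4+\delta_{\rho'}/10\le-2$. ∎

*Proof of Theorem 11.* Suppose that a first contact occurs at time $t\ge1$. By Lemma 4, there are a ghost $g$ and a time $\tau\in\{t-1,t\}$ such that one of the following holds.

- **(a)** The ghost reached $p_t$ at time $\tau$ by a backward step.
- **(b)** The vertex $p_t$ is a merge, and the ghost reached it at time $\tau$ by the lane that Pac-Man did not use.

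*Step 1: Pac-Man has been going straight for a long time.* Let $t_0<t$ be the last time at which he took an exit. Suppose that $t-t_0<\Lambda/4$. Then (F3) excludes case (b). In case (a), the ghost approaches this exit from distance $t-t_0$ at time $\tau$. By Lemma 9, the exit was not clear at time $t_0$, a contradiction. Hence $t-t_0\ge\Lambda/4$.

Let $t_1\le t_0+8B\Delta$ be the time at which he reached the head of the exit. Let $t_2$ be the first time in $[t_1,t)$ at which he is unsettled, or let $t_2=t$ if there is none. By Lemma 12, we have $t-t_2<w$, and he pays no toll between $t_2$ and $t$. By (1),
$$t_2-t_1\ge\Lambda/5.$$

During $[t_1,t_2)$, the episode, the labels and the rank $\rho$ do not change, and his depth is $\rho$. From now on we use these labels, and we continue the heights of this episode up to time $t$. Leads do not increase between $t_2$ and $t$, so the bounds of Lemma 13 remain valid up to time $t$.

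*Step 2: the ghost is near.* Its lead at time $t$ is $-1$, 0 or 1. By Lemma 13, it is not dropped.

Let $t_c$ be the last time in $[t_1,t_2)$ at which Pac-Man is outside the gates. Crossing a gate of depth $\rho$ takes at most $w+4(B+1)\delta_\rho$ rounds, so
$$t-t_c\le5B\delta_\rho.$$
A far ghost has lead greater than $20B\delta_\rho$ at time $t_c$, because (R2) does not apply. A lead decreases by at most 2 per round, so $g$ is not far. It is therefore near. Since (R1) does not apply either,
$$h(g_{t_c})>h(p_{t_c})-\delta_\rho/4. \tag{3}$$

*Step 3: the ghost comes through a merge just ahead.* Between $t_1$ and $t$, Pac-Man pays at most $4T\delta_\rho$. The lead of $g$ goes from at most $B\delta_\rho/4$ to at least $-1$. Its delay thus increases by at most $B\delta_\rho$, so it makes at most $B\delta_\rho$ backward steps in this period.

Consider a backward step of $g$ that ends at a time in $[t_c,t]$. The run of consecutive backward steps leading up to it has length at most $B\delta_\rho$ and began after $t_1$. It began at a merge, by (F1). By (F3), *this backward step is not on an exit*.

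In case (a), let $m$ be the merge at which the run ending at time $\tau$ began, and let $t_m$ be the time at which it began. In case (b), let $m=p_t$ and $t_m=\tau$. In both cases, $g$ reaches $m$ at time $t_m$ by a forward step on one lane, and Pac-Man travels on the other lane.

By time $t$, he has followed this lane for at least $\Lambda-1-B\delta_\rho$ rounds. He was therefore on it both before $t_2$ and at time $t_m$. So the lane has depth $\rho$, and it has a gate with parameters $\delta\ge\delta_\rho$ and $Z=B\delta$.

The lead at time $t_m$ is at most $Z/4$, by Lemma 13. Hence $p_{t_m}=x_z$ for some $z\ge3Z/4$. It follows that $p_{t_c}=x_{-w-1}$ and that
$$t_m-t_c=w+1+\delta+z<2Z. \tag{4}$$

*Step 4: the ghost reaches the merge early.* All its steps between $t_c$ and $t_m$ are forward. Otherwise, consider the last backward one. It is not on an exit, so by (F2) the next step is. The ghost then reaches $m$ in fewer than $\Lambda$ forward steps, contrary to (F3).

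By (4), the ghost spends this period on the last $2Z$ edges of its lane. There are three possibilities for that lane.

- It has depth 0, and so has no toll.
- It has size at most $\delta/4$.
- It has size at least $4\delta$. Its ramp is then followed by at least $4Z-1$ edges, so the ghost has already crossed it.

In all cases, the ghost pays at most $\delta/4$ between $t_c$ and $t_m$. Using (3), we obtain
$$t_m-t_c\ \le\ h(m)-h(g_{t_c})+\delta/4\ <\ w+1+Z+\delta/2.$$
Together with (4), this gives
$$z<Z-\delta/2. \tag{5}$$

*Step 5: conclusion.* In case (b) we have $z\ge Z-1$, which contradicts (5).

In case (a), the two agents walk towards each other along the lane, so
$$(t-t_m)+(\tau-t_m)=Z-z>\delta/2.$$
Hence $t-t_m>\delta/4>w+1$, and so $t_m+1<t_2$. At time $t_m+1$, Pac-Man is on $x_{z+1}$, and the near ghost $g$ has just stepped from $x_Z$ to $x_{Z-1}$. By (5), rule (R3) applies. Pac-Man is then unsettled before $t_2$, a contradiction. ∎

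## 5 From planar layouts to mazes

It remains to draw $G$ on the grid. The strategy depends on the relative lengths of corridors, so we stretch all edges by the same factor. Let $G^{(r)}$ be obtained by replacing each edge of $G$ with a path of $r\ge2$ edges.

**Lemma 14.** *If Pac-Man evades $k$ ghosts on $G$ without reversing, then he does so on $G^{(r)}$.*

*Proof.* Extend the walk of each ghost into the past in any legal way. The ghost visits exactly one vertex of $G$ in each time interval $((t-1)r,tr]$. Call this vertex $\hat g_t$. The sequence $\hat g$ is a legal ghost walk in $G$, and $\hat g_t$ is known at time $tr$. Pac-Man applies his strategy against these walks, and goes from $\hat p_t$ to $\hat p_{t+1}$ between times $tr$ and $(t+1)r$.

A contact at time 0 would give $\hat p_0=\hat g_0$. Suppose that the first contact occurs at time $(t+1)r-j$, where $t\ge0$ and $0\le j<r$. By Lemma 4, a ghost was on $\hat p_{t+1}$ at time $(t+1)r-2j$ or one round earlier. Both times lie in $((t-1)r,(t+1)r]$. Hence $\hat p_{t+1}\in\{\hat g_t,\hat g_{t+1}\}$, which is a contact in $G$. ∎

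**Lemma 15.** *Let $G$ be a planar layout with $n$ vertices and maximum degree 3. Then $G^{(r)}$ is isomorphic to a maze for some $r=O(n^4)$.*

*Proof.* A planar graph with $n$ vertices and maximum degree at most 4 has a grid drawing of area $O(n^2)$ in which the edges are internally disjoint grid paths [12]. Let $a=O(n^2)$ be the largest length of these paths, and scale the drawing by $\kappa=24a$. We lengthen every path to $r=\kappa a$. The missing length is even and at most $\kappa^2/24$.

Choose one scaled unit segment of the path. Up to a translation and an exchange of coordinates, it joins $(0,0)$ to $(\kappa,0)$. For each of the $\kappa/12$ values $x=\kappa/3,\ \kappa/3+4,\dots,2\kappa/3-4$, we may replace the two edges from $(x,0)$ to $(x+2,0)$ by a rectangular detour through $(x,y)$ and $(x+2,y)$, with $0\le y\le\kappa/4$. Each detour adds $2y$ edges, so we can add any even length up to $\kappa^2/24$.

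The detours stay in $[\kappa/3,2\kappa/3]\times[0,\kappa/4]$. They are not adjacent to one another, to other segments, or to the detours of other segments. The result is thus an induced subgraph of the grid. ∎

*Proof of Theorem 1.* Apply Lemmas 14 and 15 to the layout of Theorem 11. The number of vertices grows only polynomially. ∎

## 6 Conclusion and future works

In this paper, we have shown that no fixed number of ghosts makes the Pac-Man safety advice unenforceable in all mazes. The last direction of each ghost, which the MDP of [4] stores in its state, is essential to this guarantee. On the mazes of Theorem 1, an abstraction that forgets these directions can report that six ghosts already win, although Pac-Man can be shielded from $k$ of them forever.

Our mazes are far too large to play on, and we do not claim that the bound on their size is tight. The true growth of the number of ghosts needed in a maze with $n$ cells remains to be determined. It would also be useful to know whether the horizon in Lemma 5 can be much shorter on such mazes, since implementations of the advice look only a few steps ahead [4, 5]. Finally, our gates rely on the ghosts being unable to wait. We do not know whether a constant number of ghosts suffices if they may stop but not reverse.

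## A Construction of the skeleton

*Proof of Lemma 7.* Let $\Lambda_d=(q+2)^{D-d}\Lambda$, so that $\Lambda_D=\Lambda$ and $2\Lambda_0=L$. We construct graphs $\Sigma_0\subseteq\dots\subseteq\Sigma_D=\Sigma$ on the cylinder $(\mathbb R/\ell\mathbb Z)\times\mathbb R$. The first coordinate is the height. Every arc is drawn as a *rising* curve, along which the height strictly increases. A drawing without crossings on the cylinder gives one in the plane.

The graph $\Sigma_0$ is the ring, drawn with second coordinate 0. For each $i$, draw an auxiliary rising curve, called a *guide*, from the ring vertex of height $i\Lambda_0$ to that of height $(i+2)\Lambda_0$. Put it on one side of the ring for even $i$, and on the other side for odd $i$. Guides are not arcs.

Each guide and the ring enclose a region whose heights span an interval of length $L$. All later vertices will lie in the interiors of these regions, which gives (S4). A *pocket* is a face of the drawing of $\Sigma_d$ and the guides that lies in one of these regions. We maintain two invariants, both of which hold for $d=0$.

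- **(I1)** The graph $\Sigma_d$ satisfies (S1)–(S3), with $d$ and $\Lambda_d$ in place of $D$ and $\Lambda$. No merge has a height divisible by $\Lambda_0$.
- **(I2)** Every pocket is bounded by two rising curves with common ends. One is a directed path, and the other is a directed path or a guide. Their upper end, called the *top* of the pocket, has a height divisible by $\Lambda_d$.

A top is either a merge or the upper end of a guide. In both cases exactly two curves reach it from below, so distinct pockets have distinct tops. We now construct $\Sigma_{d+1}$ from $\Sigma_d$.

**Choosing a pocket for each exit.** Let $v$ have depth $d$ and odd height. It has degree 2 in $\Sigma_d$. We claim that one of its two adjacent pockets has its top at least $\Lambda_d$ above $v$.

For $d=0$, the two tops lie at the next two multiples of $\Lambda_0$. For $d\ge1$, follow straight arcs from $v$ to the first merge $m$. The intermediate vertices have degree 2, so this path borders the same two pockets throughout. One pocket lies between the incoming arcs of $m$. The other also borders the outgoing arc of $m$, so its top is higher than $m$. Both heights are multiples of $\Lambda_d$, which proves the claim.

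We assign $v$ to such a pocket, and call it a *source* of that pocket.

**Joining the exits.** Consider a pocket with top $v^*$ and at least one source. It has at most $L\le2^q$ sources, all of height at most $h(v^*)-(q+2)\Lambda_{d+1}$. Draw disjoint rising paths from the sources into the pocket. At each of the $q$ heights
$$h(v^*)-j\Lambda_{d+1},\qquad j=q+1,\,q,\dots,2,$$
join neighbouring paths in pairs. If their number is odd, one path continues alone. A single path remains after these $q$ rounds.

End this path at a *landing vertex* $y$ of height $h(v^*)-\Lambda_{d+1}$, on a boundary curve of the pocket that is a directed path. Put a vertex of depth $d+1$ at every point of integer height on the new paths, other than the sources and $y$. The arcs leaving the sources are exits, and all other new arcs are straight.

**Checking the invariants.** The height of $y$ is even and is not divisible by $\Lambda_d$. So $y$ had degree 2 and was not an end of a guide.

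The boundary path from $y$ to $v^*$ consists of straight arcs. If $v^*$ is a merge, this follows from (S3) for $\Sigma_d$. If $v^*$ is the end of a guide, the path contains no merge of $\Sigma_d$ and ends on the ring, so it lies on the ring. Thus $y$ determines $v^*$, and distinct pockets use distinct landing vertices.

Every new merge therefore has in-degree 2. Its height is divisible by $\Lambda_{d+1}$, but not by $\Lambda_d$, and hence not by $\Lambda_0$. This gives (S1), (S2) and the last part of (I1).

For (S3), it suffices to consider an exit followed by straight arcs up to the first merge. If the exit is new, the path has at least $\Lambda_{d+1}$ arcs by construction. If the exit and the merge are both old, it has at least $\Lambda_d$ arcs. Otherwise, the exit is old and the merge is a landing vertex. Continuing for $\Lambda_{d+1}$ arcs then leads to an old merge or to the ring. The ring can only be entered at a merge, so in both cases the extended path contains a merge of $\Sigma_d$. The original path thus has at least $\Lambda_d-\Lambda_{d+1}\ge\Lambda_{d+1}$ arcs.

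For (I2), insert the new paths one at a time. The first goes from a source to $y$, and each later one goes from a source to a merge on a path already drawn. Each is a rising curve across a pocket, and cuts it into two pockets of the required form. Their tops are the previous top and the upper end of the new curve. Both have heights divisible by $\Lambda_{d+1}$.

Finally, each source accounts for at most $L$ new vertices. There are therefore at most $\ell L^d$ vertices of depth $d$, and at most $2\ell L^D$ vertices in all. ∎
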